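\documentclass[11pt,abstract=on]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\tT}{\mathrm{T}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title{Proximal Smoothing and the Price of Lipschitz Stability in Inverse Problems with Gaussian Noise}
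\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how much accuracy a Lipschitz bound costs in inverse problems with white Gaussian noise and squared error.
We introduce proximal smoothing, which turns any measurable reconstruction method into a Lipschitz continuous one by means of a single proximity operator.
First, we obtain a converse of Gaussian concentration for every prior and every, possibly nonlinear, forward operator.
The optimal risk of $L$-Lipschitz methods at noise level $\sigma$ is at least half of an optimal exponential risk of unconstrained methods at level $\sigma$, and at most the same exponential risk at level $\sqrt3\sigma$.
Then, we assume that an $L_0$-Lipschitz oracle is given which is unbiased at all noise levels, such as a linear left inverse.
For $\kappa>1$, the risk of any method at level $\kappa\sigma$ is then matched at level $\sigma$, for all signals at once, by a method with Lipschitz constant $L_0(\kappa+1)/(\kappa-1)$.
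Finally, for signals of norm at most $R$, we replace the oracle by $k$ additional random measurements.
The same comparison holds on average over these measurements, with Lipschitz constant $8R/(\sigma\sqrt{k(\kappa^2-1)})$ in the original data.
These Lipschitz bounds contain no dimension and are optimal in the worst case up to absolute factors.
We prove existence and do not provide an efficient algorithm.
\end{abstract}

\section{Introduction}\label{sec:intro}
Learned methods for image reconstruction can react violently to small changes of their input \cite{ARPAH20}, although the practical extent of this effect is debated \cite{GMM23}.
One remedy is to work with networks whose Lipschitz constant is bounded by construction, such as proximal neural networks \cite{HHNPSS20}.
Hertrich, Neumayer and Steidl \cite{HNS21} trained convolutional networks of this type as denoisers and varied the bound through a scaling factor.
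In their experiments, a moderate bound gave almost the quality of an unconstrained network.
To obtain convergent Plug-and-Play iterations, they anchored the denoiser at an oracle, that is, at a preliminary reconstruction.
Their observations raise a question that does not depend on the architecture:
for which inverse problems can a stable method be as accurate as an arbitrary one, and how large must its Lipschitz constant be?

The known general answers mainly concern deterministic noise and rest on pairs of signals.
A method that recovers two distant signals with almost the same data has to be unstable, see \cite{GAHA25}.
Conversely, if there are no such pairs, then robust decoders exist \cite{BDPPG14}, and Lipschitz continuous ones can be obtained from Kirszbraun's extension theorem \cite{CDPW22}.
The resulting error bounds are proportional to the full norm of the noise.
For random noise, this can be far above the error of a good estimator.
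Moreover, pairs of signals no longer tell the whole story, as Example~\ref{ex:pairs} below shows.

Randomized smoothing \cite{CRK19,SLRZZBY19} replaces a method $F$ by $y\mapsto\E F(y+\tau Z)$, where $Z$ is standard Gaussian.
If $\|F\|\le R$, this gives a Lipschitz constant of order $R/\tau$, which grows like $\sqrt d$ for images with $d$ pixels.
Center smoothing \cite{KG21} treats vector-valued outputs, but gives local certificates.
In compressed sensing, Lipschitz decoders at the optimal measurement rate are known for noiseless data and i.i.d.\ entries from a discrete-continuous mixture \cite{WV12}.
For arbitrary priors, posterior sampling is optimal up to constant and logarithmic factors \cite{JKDP21}, but comes without a Lipschitz bound.
The analysis of message passing in \cite{BMN20} assumes such a bound for the denoiser, and convex penalties do not reach the Bayes risk in general \cite{CM22}.

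In this paper, we answer the question for white Gaussian noise, up to constants and a change of the noise level.
Our starting point is the following statement.
For every Borel map $F\colon\R^m\to\R^d$ and all $L,\tau>0$, there is an $L$-Lipschitz map $G$ with
\begin{equation}\label{eq:main}
\|G(y)-x\|^2\le 2L^2\tau^2\log\E\exp\Bigl(\frac{\|F(y+\tau Z)-x\|^2}{2L^2\tau^2}\Bigr)
\quad\text{for all } x\in\R^d,\ y\in\R^m .
\end{equation}
It is classical that the error of a Lipschitz method concentrates under Gaussian noise.
Inequality \eqref{eq:main} is a converse: a method whose error concentrates can be replaced by a Lipschitz one, at a somewhat lower noise level.
This yields two-sided bounds on the optimal Lipschitz risk of every inverse problem.

Next, we show that no concentration is needed if a stable oracle with small bias is available, however large its variance may be.
For an injective matrix $A$ and $\kappa>1$, any method at noise level $\kappa\sigma$ is then dominated at level $\sigma$ by a method with Lipschitz constant $\frac{\kappa+1}{\kappa-1}\|A^\dagger\|$, whatever the condition number of $A$.
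For arbitrary forward operators and bounded signals, $k$ additional random measurements serve as an oracle.
They improve the constant $R/\tau$ of randomized smoothing to $8R/(\tau\sqrt k)$, where the risk is averaged over the measurements.
In particular, for every bounded prior, Lipschitz decoders for Gaussian compressed sensing reach the Bayes risk of a problem with slightly fewer measurements and slightly more noise.

Several ingredients come from earlier work.
The construction is a smoothed relative of the proofs of Kirszbraun's theorem by Fitzpatrick functions \cite{BW10,RS05}.
Its oracle version adapts $Q$-aggregation \cite{DRZ12}, and we split the noise as in \cite{Nem00}.
In aggregation, the candidates and their prior weights are fixed.
Here, the weights move with the data, and the new point is to control this dependence without a dimensional factor.

We proceed as follows.
Section~\ref{sec:prelim} fixes the setting.
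Proximal smoothing and inequality \eqref{eq:main} are the subject of Section~\ref{sec:smoothing}.
In Section~\ref{sec:oracle}, we add an oracle, which is computed first from the data and then from random measurements.
Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusions} names the remaining questions.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $t_+\coloneqq\max\{t,0\}$.
By $Z,Z'$ we denote standard Gaussian vectors of suitable dimensions, which are independent of each other and of all other random variables.

\paragraph{Convex analysis}
Let $\Gamma_0(\R^n)$ be the class of proper, convex and lower semi-continuous functions.
For $f\in\Gamma_0(\R^n)$, let $p=\prox_f(z)$ be the minimizer of $f+\frac12\|\cdot-z\|^2$.
By strong convexity,
\begin{equation}\label{eq:strong}
f(u)+\tfrac12\|u-z\|^2\ge f(p)+\tfrac12\|p-z\|^2+\tfrac12\|u-p\|^2,\qquad u\in\R^n.
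\end{equation}
Further, $\prox_f$ is firmly non-expansive, see \cite{BC11}.
With $p'=\prox_f(z')$, this means
\begin{equation}\label{eq:firm}
\bigl\langle p-p',\,(z-z')-(p-p')\bigr\rangle\ge0 .
\end{equation}

\paragraph{Gaussian measure}
For Borel functions $\varphi\ge0$, we have the shift formula
\begin{equation}\label{eq:shift}
\E\,\varphi(Z+b)=\E\bigl[\varphi(Z)\,e^{\langle b,Z\rangle-\|b\|^2/2}\bigr].
\end{equation}
The one-dimensional tail is denoted by $Q(t)\coloneqq\PP(Z>t)$.
Recall that $Q(t)e^{t^2/2}$ is decreasing.
We need two known forms of concentration.
The first is \cite[Thm.~5.5]{BLM13}.
The second goes back to \cite{AMS94}, see also \cite{BG99}, and its short proof is recalled in the appendix.

\begin{proposition}\label{prop:conc}
Let $f\colon\R^m\to\R$ be $1$-Lipschitz. Then
\begin{itemize}
\item[i)] $\log\E\exp\bigl(t(f(Z)-\E f(Z))\bigr)\le t^2/2$ for $t\in\R$,
\item[ii)] $\log\E\exp\bigl(tf(Z)^2/2\bigr)\le\frac{t}{2(1-t)}\,\E f(Z)^2$ for $t\in(0,1)$.
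\end{itemize}
\end{proposition}

\paragraph{Reconstruction problems}
We want to estimate a signal $x\in\R^d$ from $w+\sigma Z$, where $w\in\R^m$ is the clean data.
A \emph{method} is a Borel map $F\colon\R^m\to\R^d$.
Its \emph{risk} and its \emph{exponential risk} with parameter $\theta>0$ are
\begin{align*}
\cR_\sigma(F;w,x)&\coloneqq\E\|F(w+\sigma Z)-x\|^2,\\
\cE_{\sigma,\theta}(F;w,x)&\coloneqq2\theta^2\log\E\exp\Bigl(\frac{\|F(w+\sigma Z)-x\|^2}{2\theta^2}\Bigr).
\end{align*}
Both take values in $[0,\infty]$, and $\cR_\sigma\le\cE_{\sigma,\theta}$ by Jensen's inequality.
A \emph{problem} is a probability measure $\mu$ on the pairs $(w,x)$, and we set
\[
\cR^*_L(\sigma)\coloneqq\inf_{G\ L\text{-Lipschitz}}\int\cR_\sigma(G;w,x)\,d\mu,
\qquad
\cE^*_\theta(\sigma)\coloneqq\inf_{F}\int\cE_{\sigma,\theta}(F;w,x)\,d\mu .
\]
The second infimum runs over all methods.
Likewise, $\cR^*_\infty(\sigma)$ is the unconstrained Bayes risk.

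An inverse problem with forward operator $\mathcal A$ corresponds to $w=\mathcal A(x)$.
Since we do not require $w$ to be a function of $x$, nuisance parameters are covered as well.
Note that appending $\delta w$ to $x$ turns any problem with bounded $w$ into a linear one and changes the optimal risks only by $O(\delta^2)$.

For $L$-Lipschitz $G$, the triangle inequality gives the two-point bound
\begin{equation}\label{eq:twopoint}
\|G(y)-x\|^2+\|G(y')-x'\|^2\ge\tfrac12\bigl(\|x-x'\|-L\|y-y'\|\bigr)_+^2 .
\end{equation}
Applied to clean data, this is the obstruction mentioned in the introduction.
It can miss the true Lipschitz constant by an arbitrary factor.

\begin{example}\label{ex:pairs}
Let $x=\pm1$ with equal probability and $w=(\delta x,ae_J)\in\R\times\R^{2M}$ with $a,\delta>0$.
Here, $J$ is uniform on $\{1,\ldots,M\}$ if $x=1$, and on $\{M+1,\ldots,2M\}$ otherwise.
For clean data, the right-hand side of \eqref{eq:twopoint} vanishes as soon as $L\ge\sqrt2/a$.
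Moreover, the sign of the first coordinate has risk $4Q(\delta/\sigma)$, which is small for large $\delta$.

However, given $x$, the last $2M$ noisy coordinates have $\chi^2$-divergence $(e^{a^2/\sigma^2}-1)/M$ from pure noise.
As $M\to\infty$, the data for $x=1$ and $x=-1$ can thus be coupled so that they are at distance $2\delta$ with probability tending to one.
By \eqref{eq:twopoint}, we get $\liminf_{M}\cR^*_L(\sigma)\ge(1-L\delta)_+^2$, no matter how large $a$ is.
\end{example}

\section{Proximal Smoothing}\label{sec:smoothing}
All methods in this paper come from one construction.
Fix $\tau>0$ and Borel maps $H\colon\R^m\to\R^n$ and $h\colon\R^m\to\R$.
For $v,c\in\R^n$, let
\[
\psi_{v,c}\coloneqq\tfrac12\|H-v\|^2+\langle c,H\rangle-h .
\]
Given $y\in\R^m$ and $c\in\R^n$, we minimize
\begin{equation}\label{eq:Phi}
\Phi_{y,c}(v,u)\coloneqq\log\E\exp\bigl(\psi_{v,c}(u+\tau Z)\bigr)+\frac{\|u-y\|^2}{\tau^2}
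\end{equation}
over $(v,u)\in\R^n\times\R^m$.
For $c=0$ and $h=0$, we thus look for a point $u$ near $y$ around which $H$ is concentrated, and for the center $v$ of concentration.
The variable $u$ is what makes $v$ a stable function of $y$.
The problem is governed by the function
\[
\Lambda(a,b)\coloneqq\log\E\exp\Bigl(\langle a,H(\tau Z)\rangle+\langle b,Z\rangle+\tfrac12\|H(\tau Z)\|^2-h(\tau Z)\Bigr)
\]
on $\R^n\times\R^m$.

\begin{lemma}\label{lem:master}
Assume that $\Lambda\not\equiv+\infty$.
Then $\Phi_{y,c}$ has a unique minimizer, and its first component $V(y,c)$ has the following properties.
\begin{itemize}
\item[i)] For $V=V(y,c)$ and $V'=V(y',c')$, it holds
\[
\|V-V'\|^2\le\langle c-c',V-V'\rangle+\frac{\|y-y'\|^2}{\tau^2}.
\]
\item[ii)] Let $U=y+\tau Z$ and $V=V(y,c)$. If $\|H(U)\|^2$ and $h(U)$ are integrable, then
\[
\tfrac12\|V-v\|^2+\E\,\psi_{V,c}(U)\le\log\E\exp\bigl(\psi_{v,c}(U)\bigr)\quad\text{for all } v\in\R^n .
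\]
\end{itemize}
\end{lemma}

\begin{proof}
1. The function $\Lambda$ never equals $-\infty$.
It is convex by H\"older's inequality and lower semi-continuous by Fatou's lemma, so that $\Lambda\in\Gamma_0(\R^{n+m})$.
Substitute $a=c-v$ and $b=u/\tau$.
By \eqref{eq:shift}, the first summand in \eqref{eq:Phi} equals $\Lambda(a,b)+\frac12\|v\|^2-\frac12\|b\|^2$.
Hence,
\begin{equation}\label{eq:proxform}
\Phi_{y,c}(v,u)=\Lambda(a,b)+\tfrac12\|a-c\|^2+\tfrac12\bigl\|b-\tfrac2\tau y\bigr\|^2-\frac{\|y\|^2}{\tau^2},
\end{equation}
and the unique minimizer is given by $(a,b)=\prox_\Lambda(c,2y/\tau)$.

2. Let $(a',b')=\prox_\Lambda(c',2y'/\tau)$. Since $a-a'=(c-c')-(V-V')$, inequality \eqref{eq:firm} reads
\[
\langle c-c',V-V'\rangle-\|V-V'\|^2+\tfrac2\tau\langle b-b',y-y'\rangle-\|b-b'\|^2\ge0 .
\]
The last two terms sum to at most $\|y-y'\|^2/\tau^2$, which proves i).

3. Let $(V,\hat u)$ be the minimizer and $\delta\coloneqq(\hat u-y)/\tau$.
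By \eqref{eq:shift} and Jensen's inequality,
\[
\Phi_{y,c}(V,\hat u)=\log\E\exp\bigl(\psi_{V,c}(U)+\langle\delta,Z\rangle-\tfrac12\|\delta\|^2\bigr)+\|\delta\|^2\ge\E\,\psi_{V,c}(U).
\]
On the other hand, \eqref{eq:proxform} and \eqref{eq:strong} give $\Phi_{y,c}(v,y)\ge\Phi_{y,c}(V,\hat u)+\frac12\|V-v\|^2$.
As $\Phi_{y,c}(v,y)$ is the right-hand side in ii), we are done.
\end{proof}

From now on, we abbreviate
\[
\bar\sigma\coloneqq\sqrt{\sigma^2+\tau^2}.
\]

\begin{thm}[Converse of Gaussian concentration]\label{thm:converse}
For every method $F$ and all $L,\tau>0$, there is an $L$-Lipschitz method $G$ that satisfies \eqref{eq:main}.
In particular,
\begin{equation}\label{eq:exprisk}
\cR_\sigma(G;w,x)\le\cE_{\sigma,L\tau}(G;w,x)\le\cE_{\bar\sigma,L\tau}(F;w,x)
\end{equation}
for all $\sigma\ge0$, $w\in\R^m$ and $x\in\R^d$.
\end{thm}

\begin{proof}
Choose $H=F/(L\tau)$ and $h=0$.
If $\Lambda\equiv+\infty$, then the right-hand side of \eqref{eq:main} is always infinite by \eqref{eq:proxform}, and we take $G=0$.
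Otherwise, let $G(y)\coloneqq L\tau\,V(y,0)$.
This map is $L$-Lipschitz by Lemma~\ref{lem:master}i).
Whenever the right-hand side of \eqref{eq:main} is finite, $\|H(y+\tau Z)\|^2$ is integrable.
Then \eqref{eq:main} follows from Lemma~\ref{lem:master}ii) with $v=x/(L\tau)$, since $\psi_{V,0}\ge0$.
Finally, we divide \eqref{eq:main} by $2L^2\tau^2$, exponentiate, and integrate over $y=w+\sigma Z'$ to obtain \eqref{eq:exprisk}.
\end{proof}

Together with the usual concentration inequality, this describes the optimal Lipschitz risk by a quantity that involves no regularity constraint.

\begin{corollary}\label{cor:twosided}
For every problem $\mu$, every $L>0$ and all $\tau>\sigma>0$, we have
\[
\Bigl(1-\frac{\sigma^2}{\tau^2}\Bigr)\,\cE^*_{L\tau}(\sigma)\le\cR^*_L(\sigma)\le\cE^*_{L\tau}(\bar\sigma).
\]
The upper bound holds for all $\tau>0$.
In particular, $\theta=\sqrt2L\sigma$ gives
\[
\tfrac12\,\cE^*_\theta(\sigma)\le\cR^*_L(\sigma)\le\cE^*_\theta(\sqrt3\,\sigma).
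\]
\end{corollary}

\begin{proof}
The upper bound follows by integrating \eqref{eq:exprisk}.
For an $L$-Lipschitz method $G$, apply Proposition~\ref{prop:conc}ii) to $f(z)=\|G(w+\sigma z)-x\|/(L\sigma)$ and $t=\sigma^2/\tau^2$.
This gives $(1-t)\,\cE_{\sigma,L\tau}(G;w,x)\le\cR_\sigma(G;w,x)$ and hence the lower bound.
\end{proof}

Both inequalities were proved for each pair $(w,x)$ separately.
Hence, they remain true if the integral over $\mu$ is replaced by a supremum over a set of pairs.

\begin{example}
Assume that, on a set of pairs and at noise level $\bar\sigma$, the error of $F$ never exceeds $D$ and exceeds $r$ with probability at most $p\in(0,1)$.
For $\theta=D/\sqrt{\log(1/p)}$, the expectation in $\cE_{\bar\sigma,\theta}$ is at most $e^{r^2/(2\theta^2)}+\sqrt p$.
Theorem~\ref{thm:converse} thus provides a method with Lipschitz constant $D/(\tau\sqrt{\log(1/p)})$ whose risk at level $\sigma$ is at most $r^2+2\theta^2\sqrt p$ on this set.
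For images with $D$ of order $\sqrt d$, a failure probability that is exponentially small in $d$ gives a Lipschitz constant that is independent of $d$.
\end{example}

\begin{remark}[Networks]
The method in Theorem~\ref{thm:converse} is the first block of $-L\tau\,\prox_\Lambda(0,2y/\tau)$.
Like the scaled networks in \cite{HNS21}, it consists of a lifting, an averaged operator, a projection and a scaling.
Further, vector-valued non-expansive maps are locally uniform limits of networks that are non-expansive by construction \cite{Gou26,MFS26}.
By dominated convergence, such networks scaled by $L$ come arbitrarily close to $\cR^*_L(\sigma)$ whenever $\mu$ has finite second moments.
We make no claim about their size.
\end{remark}

\section{Proximal Smoothing with an Oracle}\label{sec:oracle}
The exponential risk is sensitive to rare large errors.
In this section, we use a rough estimate $x^*$ of the signal to suppress them, so that only the ordinary risk of $F$ enters.

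Let $F$ be a method, $\alpha>0$, $\nu\in(0,\frac12]$ and $q\coloneqq\alpha(1-\nu)$.
Further, let $C$ be a matrix with $d$ columns, and assume that $C=0$ or that $F$ is bounded.
We apply Lemma~\ref{lem:master} with
\[
H=(\sqrt q\,F,\;CF),\qquad h=\tfrac\alpha2\|F\|^2 .
\]
In both cases, $\Lambda$ is finite everywhere.
Splitting $V=(V_1,V_2)$ and $c=(c_1,c_2)$ according to $H$, we define
\[
S_C(y,c)\coloneqq\frac{V_1(y,c)}{\sqrt q},\qquad x^*\coloneqq\frac{\sqrt q\,c_1+C^\tT c_2}{\alpha}.
\]
Then $\langle c,H\rangle=\alpha\langle x^*,F\rangle$, so that $S_C$ depends on $c$ only through $x^*$.
For bounded $F$, the function $\Lambda$ and hence $S_C(y,c)$ depend continuously on $C$, which settles all questions of measurability below.

\begin{lemma}\label{lem:oracle}
The map $S_C$ has the following properties.
\begin{itemize}
\item[i)] For $S=S_C(y,c)$ and $S'=S_C(y',c')$, it holds
\[
q\|S-S'\|^2\le\sqrt q\,\langle c_1-c_1',S-S'\rangle+\tfrac14\|c_2-c_2'\|^2+\frac{\|y-y'\|^2}{\tau^2}.
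\]
\item[ii)] Fix $x$ and $y$ with $\cR_\tau(F;y,x)<\infty$, and let $\bar f\coloneqq\E F(y+\tau Z)$.
Let $(C,c)$ be random such that every vector $\xi$ in the range of $F-\bar f$ satisfies
\begin{equation}\label{eq:mgf}
\E\exp\bigl(\alpha\langle x^*-x,\xi\rangle+\tfrac12\|C\xi\|^2\bigr)\le\exp\bigl(\tfrac{\alpha\nu}2\|\xi\|^2\bigr).
\end{equation}
Then $\E\|S_C(y,c)-x\|^2\le\cR_\tau(F;y,x)$.
\end{itemize}
\end{lemma}

\begin{proof}
1. Part i) follows from Lemma~\ref{lem:master}i) and
$\langle c_2-c_2',V_2-V_2'\rangle-\|V_2-V_2'\|^2\le\frac14\|c_2-c_2'\|^2$.

2. For ii), we first fix $(C,c)$. With $U=y+\tau Z$, put
\[
\xi\coloneqq F(U)-\bar f,\qquad s^2\coloneqq\E\|\xi\|^2,\qquad e\coloneqq\bar f-x,\qquad \eta\coloneqq S_C(y,c)-\bar f .
\]
We use Lemma~\ref{lem:master}ii) with $v=\bigl(\sqrt q\,(\bar f-\frac{e}{1-\nu}),\,C\bar f\bigr)$ and subtract the expectation of $\ell\coloneqq\langle c,H(U)\rangle-h(U)$ from both sides.
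Dropping the non-negative contributions of the second block, the left-hand side is at least
\[
\frac q2\Bigl\|\eta+\frac e{1-\nu}\Bigr\|^2+\frac q2\bigl(\|\eta\|^2+s^2\bigr)
=\frac\alpha2\Bigl(2(1-\nu)\|\eta\|^2+2\langle\eta,e\rangle+\frac{\|e\|^2}{1-\nu}+(1-\nu)s^2\Bigr).
\]
Since $\ell-\E\ell=\alpha\langle x^*-x-e,\xi\rangle-\frac\alpha2(\|\xi\|^2-s^2)$, the exponent on the right-hand side is
\[
\frac q2\Bigl\|\xi+\frac e{1-\nu}\Bigr\|^2+\frac12\|C\xi\|^2+\ell-\E\ell
=\frac\alpha2\Bigl(\frac{\|e\|^2}{1-\nu}+s^2\Bigr)+N,
\]
where
\[
N\coloneqq\alpha\langle x^*-x,\xi\rangle+\tfrac12\|C\xi\|^2-\tfrac{\alpha\nu}2\|\xi\|^2 .
\]
Consequently,
\[
2(1-\nu)\|\eta\|^2+2\langle\eta,e\rangle\le\nu s^2+\tfrac2\alpha\log\E_Z\exp(N) .
\]
As $2(1-\nu)\ge1$ and $\|e\|^2+s^2=\cR_\tau(F;y,x)$, we arrive at
\[
\|S_C(y,c)-x\|^2=\|\eta+e\|^2\le\cR_\tau(F;y,x)+\tfrac2\alpha\log\E_Z\exp(N) .
\]

3. Now we integrate over $(C,c)$.
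By Jensen's inequality, Tonelli's theorem and \eqref{eq:mgf}, the last term has non-positive expectation.
\end{proof}

\subsection{Oracles Computed from the Data}
Here, the oracle is a stable method $O$ of possibly poor quality, for example a filtered backprojection.
Only its bias enters the risk bound.

\begin{thm}\label{thm:oracle}
Let $\sigma,L_0>0$ and $\kappa>1$, and let $O\colon\R^m\to\R^d$ be $L_0$-Lipschitz.
Denote its bias by
\[
\beta(w,x)\coloneqq\|\E\,O(w+\sigma_OZ)-x\|,\qquad\sigma_O\coloneqq\sigma\sqrt{\tfrac{\kappa}{\kappa-1}} .
\]
Then, for every method $F$, there is a method $G$ with Lipschitz constant at most $\frac{\kappa+1}{\kappa-1}L_0$ such that
\[
\cR_\sigma(G;w,x)^{1/2}\le\cR_{\kappa\sigma}(F;w,x)^{1/2}+2\beta(w,x)\quad\text{for all } w\in\R^m,\ x\in\R^d .
\]
\end{thm}

\begin{proof}
1. \emph{Construction.} We choose $C=0$ and
\[
\tau^2=\kappa(\kappa-1)\sigma^2,\qquad\nu=\frac1{\kappa+1},\qquad\alpha=\frac{\nu}{L_0^2\sigma_O^2},
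\]
and write $S(y,x^*)$ for $S_0(y,c)$ with $c=(\alpha x^*/\sqrt q,0)$.
By Lemma~\ref{lem:oracle}i), this map is Lipschitz continuous in both arguments, so that
\[
G(y)\coloneqq\E\,S\Bigl(y+\sigma\sqrt{\kappa-1}\,Z',\;O\bigl(y-\tfrac{\sigma}{\sqrt{\kappa-1}}Z'\bigr)\Bigr)
\]
is well defined.

2. \emph{Lipschitz constant.} Fix $Z'$ and $y\ne y'$, and write the distance between the two values of the integrand as $tL_0\|y-y'\|$.
Dividing the inequality in Lemma~\ref{lem:oracle}i) by $\alpha L_0^2\|y-y'\|^2$ gives
\[
\frac{\kappa}{\kappa+1}\,t^2\le t+\frac1{\alpha\tau^2L_0^2}=t+\frac{\kappa+1}{(\kappa-1)^2}.
\]
The positive root of the corresponding equation is $\frac{\kappa+1}{\kappa-1}$.
Hence $t\le\frac{\kappa+1}{\kappa-1}$, and this bound is preserved by averaging over $Z'$.

3. \emph{Risk.} We may assume that $\cR_{\kappa\sigma}(F;w,x)<\infty$.
The Gaussian vectors
\[
Y_1\coloneqq w+\sigma Z+\sigma\sqrt{\kappa-1}\,Z',\qquad Y_2\coloneqq w+\sigma Z-\tfrac{\sigma}{\sqrt{\kappa-1}}Z'
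\]
are uncorrelated and hence independent. Their covariances are $\kappa\sigma^2I$ and $\sigma_O^2I$.
Let $\tilde x\coloneqq\E\,O(Y_2)$.
Proposition~\ref{prop:conc}i) yields
\[
\E\exp\bigl(\alpha\langle O(Y_2)-\tilde x,\xi\rangle\bigr)\le\exp\bigl(\tfrac12\alpha^2L_0^2\sigma_O^2\|\xi\|^2\bigr)=\exp\bigl(\tfrac{\alpha\nu}2\|\xi\|^2\bigr),\qquad\xi\in\R^d,
\]
which is \eqref{eq:mgf} with $\tilde x$ in place of $x$.
We apply Jensen's inequality and then Lemma~\ref{lem:oracle}ii) conditionally on $Y_1$.
Since $\kappa\sigma^2+\tau^2=\kappa^2\sigma^2$, this gives
\[
\cR_\sigma(G;w,\tilde x)\le\E\|S(Y_1,O(Y_2))-\tilde x\|^2\le\E\,\cR_\tau(F;Y_1,\tilde x)=\cR_{\kappa\sigma}(F;w,\tilde x).
\]
Replacing $\tilde x$ by $x$ changes the square root of either side by at most $\beta(w,x)$.
\end{proof}

For linear problems, we conclude that only the part of the signal near the kernel can force a large Lipschitz constant.
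This is a converse to the instability results in \cite{GAHA25}.

\begin{corollary}\label{cor:linear}
Let $A\in\R^{m,d}$, $s,\sigma>0$ and $\kappa>1$.
Let $P$ be the orthogonal projection onto the span of the right singular vectors of $A$ with singular values at least $s$.
For every method $F$, there is a method $G$ with Lipschitz constant at most $\frac{\kappa+1}{(\kappa-1)s}$ such that
\[
\E\|G(Ax+\sigma Z)-Px\|^2\le\E\bigl\|P\bigl(F(Ax+\kappa\sigma Z)-x\bigr)\bigr\|^2\quad\text{for all } x\in\R^d .
\]
If $A$ is injective, we can take $P=I$ and $1/s=\|A^\dagger\|$.
\end{corollary}

\begin{proof}
The oracle $O=PA^\dagger$ satisfies $\|O\|\le1/s$ and $OA=P$.
Apply Theorem~\ref{thm:oracle} to the method $PF$ and the pairs $(Ax,Px)$, for which the bias vanishes.
\end{proof}

\begin{remark}
For an arbitrary problem, let $\cB^*_L(\sigma)$ be the infimum of $\int\|\E\,O(w+\sigma Z)-x\|^2d\mu$ over all $L$-Lipschitz maps $O$.
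Clearly, $\cR^*_L(\sigma)\ge\max\{\cR^*_\infty(\sigma),\cB^*_L(\sigma)\}$.
Theorem~\ref{thm:oracle} with $\kappa=2$ and Minkowski's inequality give the reverse estimate
\[
\cR^*_{3L}(\sigma)^{1/2}\le\cR^*_\infty(2\sigma)^{1/2}+2\,\cB^*_L(\sqrt2\,\sigma)^{1/2}.
\]
Up to these constants, a Lipschitz constraint therefore costs nothing but the bias that it enforces.
\end{remark}

\subsection{Oracles from Random Measurements}
For ill-posed problems, a stable oracle with small bias need not exist.
We show that it can be created by some additional measurements $z=Bx+\varepsilon Z'$, which may be very noisy.
Given $k\in\N$ and $R>0$, we consider two settings.
\begin{itemize}
\item[a)] \textbf{Gaussian measurements:}
The signals lie in $K=\{x\in\R^d:\|x\|\le R\}$, and $B\in\R^{k,d}$ has independent $\mathcal N(0,1/k)$ entries.
\item[b)] \textbf{Variable density sampling:}
The signals lie in $K=\prod_{j=1}^d[-r_j,r_j]$, where $r_j>0$ and $\sum_jr_j^2=R^2$.
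Here, $B=\diag(\delta_j/\sqrt{p_j})_{j=1}^d$ with independent Bernoulli variables $\delta_j$ of mean $p_j=\min\{1,kr_j^2/R^2\}$.
\end{itemize}
In b), at most $k$ coefficients are sampled on average.
They may refer to any orthonormal basis, such as pixels or real Fourier modes.

\begin{thm}\label{thm:random}
In both settings, the following holds for every method $F$ and every $\tau>0$.
There are maps $G_B$, which depend on $z$ only through $B^\tT z$, such that every realization of $B$ satisfies
\begin{equation}\label{eq:liprandom}
\|G_B(y,z)-G_B(y',z')\|^2\le\frac{64R^2}{k\tau^2}\,\|y-y'\|^2+2\|z-z'\|^2 .
\end{equation}
Moreover, for all $x\in K$, $w\in\R^m$, $\sigma\ge0$ and $0\le\varepsilon\le R/\sqrt k$, we have
\begin{equation}\label{eq:riskrandom}
\E\|G_B(w+\sigma Z,\,Bx+\varepsilon Z')-x\|^2\le\cR_{\bar\sigma}(F;w,x),
\end{equation}
where the expectation is taken over $B$, $Z$ and $Z'$.
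\end{thm}

\begin{proof}
1. \emph{Construction.}
Projecting onto $K$ does not increase the error for $x\in K$.
Hence, we may assume that $F$ maps into $K$.
We choose
\[
\nu=\tfrac12,\qquad\alpha=\frac k{32R^2},\qquad C=\tfrac12\sqrt\alpha\,B,\qquad G_B(y,z)\coloneqq S_C\bigl(y,(0,2\sqrt\alpha\,z)\bigr).
\]
Then $x^*=B^\tT z$ and $q=\alpha/2$, and Lemma~\ref{lem:oracle}i) is exactly \eqref{eq:liprandom}.
Once \eqref{eq:mgf} is verified, \eqref{eq:riskrandom} follows from Lemma~\ref{lem:oracle}ii) by integrating over $y=w+\sigma Z$.
Thus, with $z=Bx+\varepsilon Z'$, it remains to show for $\xi\in K-K$ that
\begin{equation}\label{eq:goal}
\log\E\exp\bigl(\alpha\langle z,B\xi\rangle+\tfrac\alpha8\|B\xi\|^2\bigr)\le\alpha\langle x,\xi\rangle+\tfrac\alpha4\|\xi\|^2 .
\end{equation}

2. \emph{An elementary estimate.}
Let $t\in[0,2]$ and $\lambda=\lambda_0+\lambda_1$ with $|\lambda_0|\le t/32$ and $0\le\lambda_1\le5t^2/1024$.
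Then $|\lambda|\le t/24\le1/12$, and the power series of both functions below give
\begin{equation}\label{eq:elementary}
\max\bigl\{-\tfrac12\log(1-2\lambda),\,e^\lambda-1\bigr\}\le\lambda+\tfrac65\lambda^2\le\lambda_0+\frac{5t^2}{1024}+\frac{t^2}{480}\le\lambda_0+\frac{t^2}{128}.
\end{equation}

3. \emph{Setting a).}
Let $\xi\ne0$ and $t=\|\xi\|/R\le2$.
We can write
\[
B\xi=\frac{\|\xi\|}{\sqrt k}\,g,\qquad z=\frac1{\sqrt k}\Bigl(\frac{\langle x,\xi\rangle}{\|\xi\|}\,g+\omega g'\Bigr)
\]
with independent standard Gaussian vectors $g,g'\in\R^k$ and $\omega^2\le\|x\|^2+k\varepsilon^2\le2R^2$.
After integrating over $g'$, the left-hand side of \eqref{eq:goal} becomes $\log\E e^{\lambda\|g\|^2}=-\frac k2\log(1-2\lambda)$, where
\[
\lambda_0=\frac\alpha k\langle x,\xi\rangle,\qquad
\lambda_1=\frac{\alpha\|\xi\|^2}{8k}+\frac{\alpha^2\omega^2\|\xi\|^2}{2k^2}\le\frac{t^2}{256}+\frac{t^2}{1024}.
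\]
Since $|\lambda_0|\le t/32$ and $kt^2/128=\alpha\|\xi\|^2/4$, inequality \eqref{eq:elementary} implies \eqref{eq:goal}.

4. \emph{Setting b).}
Both sides of \eqref{eq:goal} are sums over the coordinates.
The $j$-th summand on the left is $\log(1-p_j+p_je^\lambda)$ with
\[
\lambda_0=\frac{\alpha x_j\xi_j}{p_j},\qquad\lambda_1=\frac{\alpha\xi_j^2}{p_j}\Bigl(\frac18+\frac{\alpha\varepsilon^2}2\Bigr)\le\frac9{64}\,\frac{\alpha\xi_j^2}{p_j}.
\]
If $p_j=1$, it equals $\lambda\le\alpha x_j\xi_j+\frac\alpha4\xi_j^2$.
Otherwise, $\alpha/p_j=1/(32r_j^2)$, so that \eqref{eq:elementary} applies with $t=|\xi_j|/r_j$.
The summand is then at most $p_j(e^\lambda-1)\le\alpha x_j\xi_j+\frac\alpha4\xi_j^2$.
\end{proof}

Note that the additional measurements do not depend on the forward operator or on $F$.
For a given problem with signals in $K$, we can integrate \eqref{eq:riskrandom} and select one fixed matrix $B$ for which the integrated bound holds.

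In compressed sensing, the additional measurements can be taken from the given ones.
Let $A\in\R^{m,d}$ have independent $\mathcal N(0,1/d)$ entries, and let $X$ be an independent random signal.
We denote the Bayes risk by
\[
\mathrm{mmse}(m,\sigma)\coloneqq\E\bigl\|X-\E[X\,|\,A,AX+\sigma Z]\bigr\|^2 .
\]

\begin{corollary}\label{cor:cs}
Let $X$ have any distribution with $\|X\|\le\sqrt d$, and let $\sigma\in[0,1]$, $\tau\in(0,1]$ and $1\le k<m$.
Then there are decoders $G_A$, each with Lipschitz constant at most $\frac8\tau\sqrt{d/k}$, such that
\[
\E\|G_A(AX+\sigma Z)-X\|^2\le\mathrm{mmse}(m-k,\bar\sigma).
\]
\end{corollary}

\begin{proof}
Split $A$ and the data into the first $m-k$ rows $(A_1,y_1)$ and the last $k$ rows $(A_2,y_2)$.
For fixed $A_1$, let $F$ be the posterior mean for $A_1$ at noise level $\bar\sigma$.
It is bounded and depends continuously on $A_1$.
Apply Theorem~\ref{thm:random} in setting a) with $R=\sqrt d$, $B=\sqrt{d/k}\,A_2$ and $z=\sqrt{d/k}\,y_2$.
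Then $\varepsilon=\sigma\sqrt{d/k}\le R/\sqrt k$, and the claims follow from \eqref{eq:liprandom} and \eqref{eq:riskrandom}.
\end{proof}

If $k$ is a small fixed fraction of $d$, the Lipschitz constant depends neither on the dimension nor on the prior.

\section{Lower Bounds}\label{sec:lower}
Finally, we show that none of the three Lipschitz bounds can be improved by more than an absolute factor, and that the change of the noise level in Theorem~\ref{thm:converse} cannot be omitted.
We use a parity bit which survives the noise, but can be flipped by a small perturbation.
For $u\in\R^M$, let $\chi(u)\coloneqq\prod_j\sgn(u_j)$.

\begin{lemma}\label{lem:parity}
Let $\sigma,\tau>0$ and $D\ge2$.
There are $a>0$ and $M\in\N$ with the following properties.
\begin{itemize}
\item[i)] For every $w\in\{\pm a\}^M$, it holds $\PP\bigl(\chi(w+\bar\sigma Z)\ne\chi(w)\bigr)\le\frac32e^{-D}$.
The same is true for smaller noise levels.
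\item[ii)] Let $W$ be uniform on $\{\pm a\}^M$ and $Y=W+\sigma Z$.
There is a pair $(W',Y')$ with the same law as $(W,Y)$ such that $\chi(W')=-\chi(W)$ and
$\PP\bigl(\|Y-Y'\|\le2\tau\sqrt{2D}\bigr)\ge\frac12$.
\end{itemize}
\end{lemma}

\begin{proof}
Set $b=\sqrt{2D}\,\sigma/\tau$, $a=\sqrt{2D}\,\bar\sigma^2/\tau$ and $M=\lceil1/Q(b)\rceil$.
Then
\[
(a/\bar\sigma)^2=b^2+2D,\qquad a-\sigma b=\tau\sqrt{2D},\qquad1\le MQ(b)\le\tfrac32 .
\]
In particular, $Q(a/\sigma)\le Q(a/\bar\sigma)\le e^{-D}Q(b)$, and i) follows from the union bound.

For ii), let $J$ be the almost surely unique index that minimizes $|Y_j|$.
We obtain $(W',Y')$ by changing the signs of $W_J$ and $Y_J$.
This preserves the law, because the sign change in coordinate $j$ preserves both the law and the event $\{J=j\}$.
Further, $\|Y-Y'\|=2|Y_J|$.
The events $\{|Y_j|\le a-\sigma b\}$ are independent, and each has probability at least $Q(b)-Q(a/\sigma)\ge(1-e^{-2})/M$.
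Hence, the probability that none of them occurs is at most $\exp(e^{-2}-1)<\frac12$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $\sigma,\tau,L>0$.
\begin{itemize}
\item[i)] For every $L'<L$, there is a method $F$ for which no $L'$-Lipschitz map satisfies \eqref{eq:main}.
\item[ii)] For every $L'<L/2$, there is a sequence of problems along which $\cE^*_{L\tau}(\bar\sigma)$ and $\cE^*_{L\tau}(\sigma)$ tend to zero, while $\cR^*_{L'}(\sigma)\to\infty$.
\item[iii)] In Theorem~\ref{thm:oracle}, the factor $\frac{\kappa+1}{\kappa-1}$ cannot be replaced by any number below $\frac\kappa{\kappa-1}$.
\item[iv)] Let $k\in\N$, $R>0$, $d=4k$ and $\varepsilon=R/\sqrt k$.
There are a problem $(W,X)\sim\mu$ with $X\in\{\pm R/\sqrt d\}^d$ and a method $F$ with $\cR_{\bar\sigma}(F;W,X)\le R^2/400$ such that the following holds.
If $B$ is an independent random matrix with $\E\|Be_i\|^2\le1$ for all $i$, and all maps $G_B(\cdot,z)$ have Lipschitz constant at most $R/(10\tau\sqrt k)$, then
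\[
\E\|G_B(W+\sigma Z,\,BX+\varepsilon Z')-X\|^2\ge R^2/100 .
\]
\end{itemize}
\end{proposition}

\begin{proof}
i) Take $m=d=1$ and $F(y)=L''y$ with $L'<L''<L$.
For $x=L''y$, the right-hand side of \eqref{eq:main} is a finite constant.
Thus $G(y)-L''y$ is bounded, which is impossible for an $L'$-Lipschitz map.

ii) Choose $c$ with $L'\tau<c<L\tau/2$, and let $X=c\sqrt{2D}\,\chi(W)$ in the setting of Lemma~\ref{lem:parity}.
At both noise levels, the method $F=c\sqrt{2D}\,\chi$ has exponential risk at most
\[
2L^2\tau^2\log\Bigl(1+\tfrac32\exp\Bigl(-D+\frac{4c^2D}{L^2\tau^2}\Bigr)\Bigr),
\]
which tends to zero as $D\to\infty$.
For an $L'$-Lipschitz method, we apply \eqref{eq:twopoint} to $(Y,X)$ and $(Y',-X)$.
These pairs have the same law, so that the risk is at least $D(c-L'\tau)^2$.

iii) Let $m=d=1$, $O=I$, $w=x=\pm a$ and $F=a\sgn$.
The bias vanishes, and the risk of $F$ at level $\kappa\sigma$ is $4a^2Q(a/(\kappa\sigma))$.
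Let $G$ be $L'$-Lipschitz with $1<L'<\frac{\kappa}{\kappa-1}$.
By \eqref{eq:twopoint}, we have $|G(y)-a|^2+|G(-y)+a|^2\ge2$ for $0\le y\le(a-1)/L'$.
Hence, the two risks of $G$ sum to at least
\[
2\,\PP\Bigl(0\le a+\sigma Z\le\frac{a-1}{L'}\Bigr)=\exp\Bigl(-(1+o(1))\frac{a^2(1-1/L')^2}{2\sigma^2}\Bigr),\qquad a\to\infty .
\]
Since $1-1/L'<1/\kappa$, this exceeds twice the risk of $F$ for large $a$.

iv) Let $W$ consist of $d$ independent blocks $W^i$ as in Lemma~\ref{lem:parity} with $D=8$.
Put $\rho=R/\sqrt d$ and $X_i=\rho\chi(W^i)$.
Decoding each block by $\rho\chi$ gives a risk of at most $6e^{-8}R^2\le R^2/400$.

Fix $i$, let $Y=W+\sigma Z$, and apply the sign change from Lemma~\ref{lem:parity}ii) to the $i$-th block.
This gives a pair $(Y',X')$ with the same law as $(Y,X)$ and $X-X'=\pm2\rho e_i$.
Let $\varphi$ and $\varphi'$ be the densities of $\mathcal N(BX,\varepsilon^2I)$ and $\mathcal N(BX',\varepsilon^2I)$.
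As $2\rho=\varepsilon$, the overlap $\int\min\{\varphi,\varphi'\}$ depends only on $B$ and is at least $1-\|Be_i\|/\sqrt{2\pi}$.
Thus, its expectation is at least $\frac12$.

Let $G_i$ be the $i$-th component of $G_B$.
With probability at least $\frac12$, independently of $B$, we have $\|Y-Y'\|\le8\tau$.
On this event, $|G_i(Y,z)-G_i(Y',z)|\le\frac85\rho$ for all $z$.
By \eqref{eq:twopoint}, twice the risk in the $i$-th coordinate is therefore
\[
\E\int|G_i(Y,z)-X_i|^2\varphi(z)+|G_i(Y',z)-X_i'|^2\varphi'(z)\,dz\ge\frac14\cdot\frac12\Bigl(\frac25\rho\Bigr)^2=\frac{\rho^2}{50}.
\]
Summing over $i$ finishes the proof.
\end{proof}

Part iv) applies to both settings of Theorem~\ref{thm:random}.
In part ii), we can fix $\theta=L\tau$ and $L'$ arbitrarily and take $\tau$ small.
Hence, for no choice of $\theta$ and $L'$ is $\cR^*_{L'}(\sigma)$ controlled by the exponential risk $\cE^*_\theta(\sigma)$ at the same noise level.

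\section{Conclusions}\label{sec:conclusions}
We have shown that, under white Gaussian noise, stable reconstruction and reconstruction with concentrated error are equivalent up to constants and a change of the noise level.
This holds for every prior and every forward operator.
A stable unbiased oracle removes the need for concentration, and so do random measurements if the signals are bounded.
A Lipschitz method then matches any given method that faces slightly more noise, with no additional factor in the risk.
For denoising, the identity is such an oracle, which is consistent with the saturation observed in \cite{HNS21}.

Two questions remain open.
The best factor in Theorem~\ref{thm:oracle} lies between $\frac{\kappa}{\kappa-1}$ and $\frac{\kappa+1}{\kappa-1}$, and we have not determined it.
Further, although proximal smoothing is a strongly convex problem, its objective contains a Gaussian integral that we do not know how to evaluate efficiently.
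It would be useful to identify problems for which networks of moderate size attain our bounds.

\appendix
\section{Proof of Proposition \ref{prop:conc}ii)}
\begin{proof}
Since $|f(z)|\le|f(0)|+\|z\|$, the function $\phi(t)\coloneqq\log\E\exp(tf(Z)^2/2)$ is finite and smooth for $t<1$.
The Gaussian logarithmic Sobolev inequality \cite[Thm.~5.4]{BLM13} states that
\[
\E[g^2\log g^2]-\E g^2\log\E g^2\le2\,\E\|\nabla g\|^2 ,
\]
and it extends to locally Lipschitz functions by approximation.
For $g=\exp(tf^2/4)$, we have $\|\nabla g\|^2\le\frac{t^2}4f^2g^2$ almost everywhere.
This yields $t\phi'(t)-\phi(t)\le t^2\phi'(t)$.
Hence, $(1-t)\phi(t)/t$ is non-increasing on $(0,1)$.
Its limit at zero is $\frac12\E f(Z)^2$, which proves the claim.
\end{proof}

\end{document}
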